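# Beating Face Enumeration in Global Quadratic Optimization with Two-Sided Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program with $m$ two-sided linear constraints and bounded feasible set can be solved by inspecting $3^m$ active sets. We prove that there is an absolute constant $\beta<3$ such that every such program has at most $\beta^m$ strict local minimizers. For rational data, a global minimizer can be computed exactly and deterministically in time $\beta^m$ times a polynomial in the input length. No assumption on inertia, conditioning or degeneracy is needed. The constant obtained is extremely close to 3. In the counting bound it cannot be lowered to 2.06, even for simple bounds.

**Key words.** Global optimization, quadratic program, bound constraints, number of local minimizers, exact exponential algorithm.

## 1. Introduction

We consider the quadratic program

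$$\begin{aligned}&\text{global min}\quad h(x):=c^Tx+\tfrac12x^THx\\&\text{subject to}\quad x\in C:=\{x\mid \underline b\le Ax\le\bar b\},\end{aligned}\tag{1}$$

where $H$ is an arbitrary symmetric matrix, $A$ has $m\ge1$ rows and full column rank, and the bounds $\underline b<\bar b$ are finite. Equality constraints are assumed to have been eliminated. The case $A=I$ is the box-constrained quadratic program.

Neumaier [9] gave a sufficient condition for a strong local minimizer of (1) to be global. When such a test fails, other local minimizers must be examined. This raises two questions: how many can there be, and how much work suffices to find the best one?

Each constraint is at its lower bound, at its upper bound, or inactive. This gives $3^m$ cases, and inspecting them all is the basic exact method; see Hladík, Černý & Rada [6]. Strict local minimizers lie in faces none of which contains another. Sperner's theorem for the cube (Baker [1]) therefore bounds their number by $O(3^m/\sqrt m)$.

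More is known under additional assumptions. For concave $h$ only vertices matter. The box-constrained problem is polynomially solvable when $H$ has fixed rank [6]; for the role of treewidth see Del Pia & Khajavirad [5]. For binary variables and small integer coefficients, Williams [14] beat exhaustive search. Bomze, Schachinger & Ullrich [2] study the number of local minimizers on a simplex. For general $H$ we know of no earlier exponential improvement on $3^m$, for either question, even when $A=I$.

We prove such an improvement for both questions (Theorems 6 and 8). We also show that the concave case, described as extreme in [9], does not give the largest count on a box: there are indefinite problems with more than $2.06^m$ strict global minimizers. The results are theoretical, since the saving in the base is tiny.

The proof of the counting bound runs as follows. Suppose that nearly all cases, on the exponential scale, yield local minimizers. Moving variables between their two bounds changes the multipliers affinely, and many such moves preserve their signs. This forces the problem, on a suitable set of variables, to behave like a separable concave one (Propositions 3 and 4). That behaviour contradicts the positive definiteness of the reduced Hessian (Proposition 1). The multipliers may have arbitrarily different sizes, so all estimates must be independent of scaling.

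## 2. Auxiliary Results

In this section the feasible set is $[-1,1]^N$. A *pattern* is a vector $p\in\{-1,0,1\}^N$. Its *free set* is $F=F(p)=\{i\mid p_i=0\}$, and its *active set* $B$ is the complement of $F$. If $H_{FF}$ is positive definite (which includes $F=\emptyset$), there are unique vectors $x=x(p)$ and $g=g(p)$ with

$$g=c+Hx,\qquad x_B=p_B,\qquad g_F=0 .$$

For fixed $F$, both depend affinely on $p_B$. We call $p$ *strong* if $H_{FF}$ is positive definite and

$$|x_i(p)|<1\quad(i\in F),\qquad p_ig_i(p)<0\quad(i\in B).\tag{2}$$

The points $x(p)$ with $p$ strong are the strong local minimizers of [9].

A *family on* $I\subseteq\{1,\dots,N\}$ is a nonempty set $\mathcal P$ of strong patterns that agree outside $I$, together with a parameter $\pi\in[\frac13,\frac12]$. We write $n=|I|\ge1$ and identify members of $\mathcal P$ with their restrictions to $I$. Let $\nu$ be the product measure on $\{-1,0,1\}^I$ in which each coordinate is $0$ with probability $\pi$ and $\pm1$ with probability $(1-\pi)/2$ each. The *density* of the family is $\nu(\mathcal P)$. The family is *$\varepsilon$-dense* if $\nu(\mathcal P)\ge e^{-\varepsilon n}$. We write $\mu$ for $\nu$ conditioned on $\mathcal P$.

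A *model* assigns numbers $z_i(F)$ and $\omega_i(F)>0$ to each $i\in I$ and each set $F$. Its errors at $p\in\mathcal P$, with $F=F(p)$, are

$$e_i(p)=\begin{cases}|x_i(p)-z_i(F)|&\text{if }p_i=0,\\[2pt] |g_i(p)-z_i(F)+\omega_i(F)p_i|\,/\,\omega_i(F)&\text{if }p_i\ne0.\end{cases}$$

Its *mean error* is $n^{-1}\sum_{i\in I}\mathbb E_\mu\min(e_i,1)$. The family is *$\theta$-regular* if there are a model and numbers $d_i>0$ such that, for all $p\in\mathcal P$ and $i\in I$,

$$e_i(p)\le\theta,\qquad\text{and}\qquad d_i/2\le\omega_i(F(p))\le2d_i\ \text{ if }p_i\neq0.\tag{3}$$

No relation between the different $d_i$ is required.

For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the sum of the singular values. We use $\|XY\|_*\le\|X\|\,\|Y\|$. We also use Weyl's inequality, which says that the absolute values of the eigenvalues of $X$ sum to at most $\|X\|_*$ [7, Section 3.3].

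**PROPOSITION 1.** *For $\theta=10^{-7}$, no family is both $\theta$-dense and $\theta$-regular.*

*Proof.* Suppose that $\mathcal P$ is such a family. Number $I$ as $1,\dots,n$ so that $d_1\ge\dots\ge d_n$, and let $p$ have law $\mu$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $p_1,\dots,p_j$, and let $\mathcal G_j$ be generated by these and $F(p)$. Put

$$u_j=\mathbb E(p_j\mid\mathcal G_{j-1}),\qquad\xi_j=p_j-u_j .$$

*Step 1: Entropy.* The relative entropy of $\mu$ with respect to $\nu$ is at most $\theta n$. Pinsker's inequality says that relative entropy $D$ changes the probability of an event by at most $\sqrt{D/2}$ (see [4]). Apply it with the chain rule, once directly and once after conditioning on $F(p)$. This gives

$$\sum_j\mathbb E\big(\mathbb P(p_j=0\mid\mathcal F_{j-1})-\pi\big)^2\le\frac{\theta n}2,\qquad\sum_j\mathbb Eu_j^2\le2\theta n.\tag{4}$$

Moreover, every random variable $r$ satisfies

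$$\sum_j\mathbb E\big[\mathbb E(\xi_jr\mid\mathcal G_{j-1})^2\big]\le\mathbb Er^2.\tag{5}$$

Indeed, in the $j$th term we may replace $r$ by $\mathbb E(r\mid\mathcal G_j)-\mathbb E(r\mid\mathcal G_{j-1})$. These differences are orthogonal and $\mathbb E(\xi_j^2\mid\mathcal G_{j-1})\le1$, so (5) follows from the Cauchy–Schwarz inequality.

*Step 2: Test directions.* Define

$$\delta^j=\mathbb E(\xi_j\,x(p)\mid\mathcal F_{j-1})\in\mathbb R^N .$$

Since $\xi_j$ has conditional mean zero, $H\delta^j=\mathbb E(\xi_j\,g(p)\mid\mathcal F_{j-1})$. If $i\notin I$, or if $i\in I$ and $i<j$, then $p_i$ is determined by $\mathcal F_{j-1}$. For these $i$ we therefore have

$$\delta^j_i=0\ \text{ if }p_i\ne0,\qquad(H\delta^j)_i=0\ \text{ if }p_i=0.\tag{6}$$

Define $n\times n$ matrices by $X_{ij}=\delta^j_i$ and $Y_{ij}=(H\delta^j)_i/d_i$. By (3) we can write

$$x_i=f_i+p_i+r_i,\qquad g_i/d_i=f_i'-k_ip_i+r_i',$$

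where $f_i,f'_i,k_i$ depend only on $F(p)$, and $k_i\in[\frac12,2]$, $|r_i|\le\theta$, $|r_i'|\le2\theta$. The terms $f_i,f_i'$ contribute nothing to $X,Y$.

Put $c_{ij}=\mathbb E(\xi_jp_i\mid\mathcal G_{j-1})$. Then $c_{ij}=0$ for $i<j$, and $0\le c_{jj}\le1$. For $i>j$ we may replace $p_i$ by $u_i$, so (4) and (5) give $\sum_{i>j}\mathbb Ec_{ij}^2\le2\theta n$. Put

$$a_j=\mathbb E(c_{jj}\mid\mathcal F_{j-1})\in[0,1],\qquad b_j=\mathbb E(k_jc_{jj}\mid\mathcal F_{j-1})\in[a_j/2,\,2a_j],$$

and write $X=\operatorname{Diag}(a)+X'$ and $Y=-\operatorname{Diag}(b)+Y'$. By Jensen's inequality and (5),

$$\mathbb E\|X'\|^2\le4\theta n+2\theta^2n,\qquad\mathbb E\|Y'\|^2\le16\theta n+8\theta^2n .$$

Hence $t^2:=\|X'\|^2+\|Y'\|^2$ satisfies

$$\mathbb Et^2\le25\theta n.\tag{7}$$

Let $Z=\{j\in I\mid a_j<\frac14\}$. We have $a_j=\mathbb P(p_j\ne0\mid\mathcal F_{j-1})-\mathbb E(u_j^2\mid\mathcal F_{j-1})$ and $1-\pi\ge\frac12$. So $j\in Z$ forces $\mathbb P(p_j=0\mid\mathcal F_{j-1})-\pi>\frac18$ or $\mathbb E(u_j^2\mid\mathcal F_{j-1})>\frac18$. By (4),

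$$\mathbb E|Z|\le48\theta n,\qquad\mathbb E|F(p)\cap I|\ge n/3-n\sqrt{\theta/2}.\tag{8}$$

*Step 3: Curvature.* Fix $p\in\mathcal P$, with free set $F$ and active set $B$. Consider the symmetric bilinear form

$$\begin{aligned}\langle\delta,\delta'\rangle&:=\delta_B^TH_{BB}\delta'_B-\delta_F^TH_{FF}\delta'_F\\&\phantom{:}=\sum_{i\in B}\delta_i(H\delta')_i-\sum_{i\in F}(H\delta)_i\delta_i'.\end{aligned}\tag{9}$$

Define matrices $U,V$ row by row. Their $i$th rows are those of $X,Y$ if $i\in B$, and those of $-Y,X$ if $i\in F$. With $D=\operatorname{Diag}(d)$, relations (6) and (9) show that $U$ is lower triangular and that

$$G:=\big(\langle\delta^j,\delta^l\rangle\big)_{j,l}=U^TDV .$$

The splittings of $X,Y$ give $U=U_0+U'$ and $V=V_0+V'$. Here $U_0,V_0$ are diagonal with entries of modulus at most 2, and $\|U'\|^2+\|V'\|^2=t^2$. The matrix $\Lambda=U_0V_0$ has diagonal entries $a_jb_j$ for $j\in F$ and $-a_jb_j$ for $j\in B$.

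Since $U'$ is lower triangular and the $d_i$ decrease, the matrices $\hat U=DU'D^{-1}$ and $\tilde U=D^{1/2}U'D^{-1/2}$ have Frobenius norm at most $\|U'\|$. Thus

$$D^{-1}G=(U_0+\hat U)^T(V_0+V')=\Lambda+E,\qquad\|E\|_*\le3\sqrt n\,t+t^2/2 .$$

The matrix $\tilde E=D^{-1/2}GD^{-1/2}-\Lambda$ is symmetric and similar to $E$. By Weyl's inequality, $\|\tilde E\|_*\le\|E\|_*$. This is the step that removes all dependence on the ratios $d_i/d_j$.

Let $\mathcal V$ be the space of all $v\in\mathbb R^I$ with

$$v_j=0\quad(j\in Z),\qquad a_iv_i+(\tilde Uv)_i=0\quad(i\in B\cap I).$$

Its dimension is at least $|F\cap I|-|Z|$. For $v\in\mathcal V$, the vector $\delta=\sum_jv_jd_j^{-1/2}\delta^j$ has $\delta_B=0$. Therefore

$$v^T(\Lambda+\tilde E)v=-\delta_F^TH_{FF}\delta_F\le0 .$$

On the other hand, $\|v_{B\cap I}\|^2\le16\|\tilde Uv\|^2$. Also $\Lambda_{jj}\ge\frac1{32}$ for $j\in F\setminus Z$, and $\Lambda_{jj}\ge-2$ for all $j$. Hence

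$$v^T\Lambda v\ge\tfrac1{32}\|v\|^2-33\|\tilde Uv\|^2 .$$

Summing over an orthonormal basis of $\mathcal V$ gives $\frac1{32}\dim\mathcal V\le33t^2+\|\tilde E\|_*$. Consequently

$$|F\cap I|\le|Z|+32\,(34t^2+3\sqrt n\,t).$$

Taking expectations and using (7) and (8), we obtain $\frac13-\sqrt{\theta/2}\le27248\,\theta+480\sqrt\theta$. This is false for $\theta=10^{-7}$. □

It remains to extract a regular family from a dense one. Let $J\subseteq I$ contain each index independently with probability $\rho$. We use two ways of resampling a pattern $p$. They keep the data

$$w=(J,p_{I\setminus J})\quad\text{(full resampling)},\qquad w=(J,p_{I\setminus J},F(p))\quad\text{(sign resampling)}.$$

Under $\mathbb P_0$, the pattern $p$ has law $\nu$ and is independent of $J$, and $q$ is a conditionally independent copy of $p$ given $w$. The measure $\mathbb P$, with expectation $\mathbb E$, is defined in the same way from $\mu$. Under either measure, $p$ and $q$ are exchangeable.

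The members of $\mathcal P$ with given $(J,p_{I\setminus J})$ form a family on $J$, which we call a *fibre*. Its measure $\mu$ is the conditional law of $p$ under $\mathbb P$.

**PROPOSITION 2.** *Let $\nu(\mathcal P)\ge e^{-\kappa}$.*

(a) *For either kind of resampling, an event $\mathcal E$ with $\mathbb P_0(\mathcal E\text{ and }p,q\in\mathcal P)\le e^{-4\kappa}$ has $\mathbb P(\mathcal E)\le2e^{-\kappa}$.*

(b) *Assign to each fibre a number $L\ge0$, and suppose that $\mathbb EL\le\gamma\rho n$ with $\gamma>0$. If $\kappa$ and $\rho n$ are sufficiently large, some fibre has $|J|\ge\rho n/2$, density at least $e^{-2\kappa}$, and $L\le4\gamma|J|$.*

*Proof.* Put $s(w)=\mathbb P_0(p\in\mathcal P\mid w)$. Since $\mathbb P(w)=\mathbb P_0(w)s(w)/\nu(\mathcal P)$, we have $\mathbb P(s(w)<e^{-2\kappa})\le e^{-\kappa}$. For $p,q\in\mathcal P$,

$$\mathbb P(w,p,q)=\frac{\mathbb P_0(w,p,q)}{\nu(\mathcal P)\,s(w)} .$$

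This gives (a). For full resampling, $s(w)$ is the density of the fibre. Also $\mathbb P(L>2\gamma\rho n)\le\frac12$ and $\mathbb P(|J|<\rho n/2)\le4/(\rho n)$, which gives (b). □

We shall also use the following Chernoff bound. Suppose that indices belong to $J$ independently with probabilities at most $\rho$, and that $0\le\varphi_i\le1$ and $\sum_i\varphi_i\le L$. Then

$$\Pr\Big(\sum_{i\in J}\varphi_i>3\rho L\Big)\le e^{-\rho L}.\tag{10}$$

This holds because the exponential of the sum has mean at most $e^{2\rho L}$.

The next proof adapts the iteration in Szemerédi's cube lemma [13].

**PROPOSITION 3.** *For every $\gamma>0$ there is $\varepsilon>0$ such that the following holds for all sufficiently large $n$. Every $\varepsilon$-dense family on $n$ indices with $\pi=\frac13$ contains a $\gamma$-dense family on at least $\varepsilon n$ indices, possibly with another $\pi$, which has a model of mean error at most $\gamma$.*

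*Proof.* Choose an integer $K\ge(128/\gamma)^2$ and put $\rho=1/(4K)$. Choose $\varepsilon>0$ with $4^K\varepsilon\le\min(\rho/K,\ \gamma\rho/8)$, and put $\kappa_a=4^a\varepsilon n$.

*Step 1: A bound on cubes.* For strong patterns $p,q$ with the same free set, let $\Delta=\{i\mid p_i\ne q_i\}$ and define

$$\varphi_i(p,q)=\begin{cases}\big(1-g_i(q)/g_i(p)\big)_+&\text{if }p_i=q_i\ne0,\\ \tfrac12\big(x_i(q)-x_i(p)\big)_+&\text{if }p_i=q_i=0,\\0&\text{if }i\in\Delta.\end{cases}$$

These numbers lie in $[0,1]$. Put $\ell(p,q)=\sum_{i\in I}\varphi_i(p,q)$.

Let $\Delta_1,\dots,\Delta_K$ be disjoint sets of active indices of $p$. For $S\subseteq\{1,\dots,K\}$, let $p^S$ arise from $p$ by reversing the signs on $\bigcup_{a\in S}\Delta_a$. We claim that if all $p^S$ are strong, then

$$\sum_{a=1}^K\ell(p,p^{\{a\}})\le n.\tag{11}$$

Fix $i$ and let $S=\{a\mid\varphi_i(p,p^{\{a\}})>0\}$. Then $p^S_i=p_i$. The changes in $x$ and $g$ are additive over $a\in S$. If $i$ is active, this gives

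$$0<g_i(p^S)/g_i(p)=1-\sum_a\varphi_i(p,p^{\{a\}}).$$

If $i$ is free, it gives $2\sum_a\varphi_i(p,p^{\{a\}})=x_i(p^S)-x_i(p)<2$. Summing over $i$ proves (11).

*Step 2: Iteration.* Starting with $\mathcal P_0=\mathcal P$, we construct families $\mathcal P_a$ on sets $I_a$, with parameters $\pi_a$ and density at least $e^{-\kappa_a}$. For sign resampling on $I_a$ with rate $\rho$, consider the event

$$\mathcal E_a=\{p,q\in\mathcal P_a,\quad|\Delta|\le2\rho n,\quad\ell(p,q)>n/K\}.$$

If $\mathbb P_0(\mathcal E_a)<e^{-\kappa_{a+1}}$, we stop. Otherwise we fix values of $\Delta=\Delta_{a+1}$ and $p_\Delta$ given which $\mathcal E_a$ has probability at least $e^{-\kappa_{a+1}}$. Now $q$ is determined by $p$. The coordinates of $p$ in $I_{a+1}=I_a\setminus\Delta$ have the product law with parameter

$$\pi_{a+1}=\frac{\pi_a}{1-(1-\pi_a)\rho/2}.$$

Let $\mathcal P_{a+1}$ consist of those $p$, with the fixed $p_\Delta$, for which $\mathcal E_a$ occurs. For $a\le K$ we have $|I_a|\ge n/2$ and $\frac13\le\pi_a\le\frac13(1-K\rho/3)^{-1}<\frac12$.

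Suppose that $\mathcal P_K$ is reached, and take $p\in\mathcal P_K$. Backward induction shows that all $p^S$ belong to $\mathcal P_0$. Also $\ell(p,p^{\{a\}})>n/K$ for every $a$, contrary to (11). Hence we stop at some $a<K$. From now on we work with $\mathcal P_a$.

Under $\mathbb P_0$, given $p$ and $q$, the indices in $I_a\setminus\Delta$ belong to $J$ independently with probabilities at most $\rho$. Apply (10) with $L=n/K$, and then apply Proposition 2(a) to the resulting event and to $\mathcal E_a$. Since $|\Delta|\le|J|\le2\rho n$ with probability $1-o(1)$, we obtain

$$\mathbb P\Big(\sum_{i\in J}\varphi_i(p,q)>3\rho n/K\Big)=o(1).$$

Put $\psi_i(p,q)=\varphi_i(p,q)+\varphi_i(q,p)\in[0,1]$. By exchangeability, for large $n$,

$$\mathbb E\sum_{i\in J}\psi_i(p,q)\le8\rho n/K.\tag{12}$$

*Step 3: The model.* Fix $w$, that is, a fibre and a free set $F$, and fix $i\in J$. At most two values $s$ have $P_s:=\mathbb P(p_i=s\mid w)>0$. For each of them choose a pattern $q^s\in\mathcal P_a$, consistent with $w$ and with $q_i^s=s$, that minimizes

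$$\bar\psi_s:=\mathbb E(\psi_i(p,q^s)\mid w,\ p_i=s).$$

Then

$$\sum_sP_s\bar\psi_s\le\Big(2\sum_sP_s^2\bar\psi_s\Big)^{1/2}\le\big(2\,\mathbb E(\psi_i(p,q)\mid w)\big)^{1/2}.\tag{13}$$

If $i\in F$, put $z_i(F)=x_i(q^0)$. If $i\notin F$, determine $z_i(F)$ and $\omega_i(F)$ from

$$z_i(F)-s\,\omega_i(F)=g_i(q^s)\qquad(s=\pm1),$$

using $-s$ as the right-hand side when $P_s=0$. By (2), $\omega_i(F)>0$ and $|g_i(q^s)|\le2\omega_i(F)$. Model values not defined in this way are set to 1.

We claim that $\min(e_i(p),1)\le4\psi$, where $\psi=\psi_i(p,q^{p_i})$. For free $i$ we have $e_i(p)=2\psi$. For active $i$ and $\psi\le\frac12$ we have $|g_i(p)-g_i(q^{p_i})|\le2\psi|g_i(q^{p_i})|\le4\psi\,\omega_i(F)$. For $\psi>\frac12$ the claim is trivial.

Each fibre now has a model. By (12), (13) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{i\in J}\min(e_i,1)\le\frac{16\rho n}{\sqrt K}\le\frac{32\rho|I_a|}{\sqrt K}.$$

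Proposition 2(b) gives a fibre with $|J|\ge\rho n/4\ge\varepsilon n$, mean error at most $128/\sqrt K\le\gamma$, and density at least $e^{-2\kappa_a}\ge e^{-\gamma|J|}$. □

The scales $\omega_i(F)$ may still depend on $F$. To remove this dependence we use the fact that changing a pattern on $J$ changes the gradient only within a space of dimension at most $|J|$.

Write $\eta(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. For $\lambda\le\frac12$, an $n$-set has at most $e^{\eta(\lambda)n}$ subsets of size at most $\lambda n$. We also use the following case of the Sauer–Shelah lemma [12]. If $y$ ranges over an affine subspace of $\mathbb R^n$ of dimension at most $k$, then at most $\sum_{j\le k}\binom nj$ sets occur as $\{i\mid y_i>0\}$.

**PROPOSITION 4.** *For every $\theta>0$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$. Every $(\gamma^2/4)$-dense family on $n$ indices with a model of mean error at most $\gamma^2$ contains a family that is $\theta$-dense and $\theta$-regular.*

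*Proof.* Let $\gamma$ be small and put $\gamma_1=5\eta(2\gamma)\ge10\gamma$. We use full resampling with rate $\gamma$, and Proposition 2 with $\kappa=\gamma^2n/4$. Write $z_i^p,\omega_i^p$ for the model values at $F(p)$. Define

$$Z=\{i\in I\mid p_i\ne0,\ q_i\ne0,\ \omega_i^q/\omega_i^p\notin[\tfrac12,2]\},$$

$$W=\{i\in I\mid e_i(p)>\tfrac14\text{ or }e_i(q)>\tfrac14\}.$$

The set $Z$ depends only on $F(p)$ and $F(q)$. By Markov's inequality, $\mathbb P(|W|>\gamma n)\le8\gamma$.

*Step 1: $Z$ is usually small.* Under $\mathbb P_0$, condition on $J,p_J,q_J$ and $F(p)$, with $|J|\le2\gamma n$. Then $Z$ is fixed, and the signs $p_i=q_i$ for $i\in Z\setminus J$ are independent and uniform. If $p,q\in\mathcal P$, the vector $\delta=x(q)-x(p)$ satisfies

$$\delta_i=0\quad(i\notin J,\ p_i\ne0),\qquad(H\delta)_i=0\quad(i\notin J,\ p_i=0).$$

These equations do not involve the random signs. They define a space of dimension $|J|$, since the principal submatrix of $H$ on $F(p)\setminus J$ is positive definite.

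Put $y_i=(H\delta)_i-z_i^q+z_i^p$. For $i\in Z\setminus(J\cup W)$ we have

$$\big|y_i+(\omega_i^q-\omega_i^p)p_i\big|\le\tfrac14(\omega_i^q+\omega_i^p)<|\omega_i^q-\omega_i^p| .$$

So $p_i$ is determined by whether $y_i>0$. There are at most $e^{\eta(2\gamma)n}$ possibilities for $\{i\in Z\setminus J\mid y_i>0\}$. Hence at most $e^{2\eta(2\gamma)n}$ sign vectors on $Z\setminus J$ are compatible with $p,q\in\mathcal P$ and $|W|\le\gamma n$. It follows that

$$\mathbb P_0\big(p,q\in\mathcal P,\ |J|\le2\gamma n,\ |W|\le\gamma n,\ |Z\setminus J|>\gamma_1n\big)\le e^{2\eta(2\gamma)n}\,2^{-\gamma_1n}\le e^{-\gamma^2n}.$$

By Proposition 2(a), $\mathbb P(|Z|>2\gamma_1n)\le8\gamma+o(1)$.

*Step 2: Common scales.* Under $\mathbb P_0$, given $F(p)$ and $F(q)$, the indices of $Z$ belong to $J$ independently with probabilities at most $\gamma$. By (10) and Proposition 2(a),

$$\mathbb P\big(|Z|\le2\gamma_1n,\ |Z\cap J|>6\gamma_1\gamma n\big)=o(1).$$

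Since $|J|\le2\gamma n$ with probability $1-o(1)$, we obtain for large $n$

$$\mathbb E|Z\cap J|\le(6\gamma_1+17\gamma)\gamma n\le8\gamma_1\gamma n.\tag{14}$$

Fix a fibre $w$ and $i\in J$. Among the values $\omega_i^q$ taken by its members $q$ with $q_i\ne0$, choose $d_i$ to minimize

$$\tau_i=\mathbb P\big(p_i\ne0,\ \omega_i^p\notin[d_i/2,2d_i]\ \big|\ w\big).$$

If there is no such member, put $d_i=1$. Then $\mathbb P(i\in Z\mid w)\ge\mathbb P(q_i\ne0\mid w)\,\tau_i\ge\tau_i^2$. By (14) and the Cauchy–Schwarz inequality, $\mathbb E\sum_{i\in J}\tau_i\le\sqrt{8\gamma_1}\,\gamma n$.

Call $i\in J$ *bad* for $p$ if it violates (3) with $\gamma$ in place of $\theta$. Since $J$ is independent of $p$, the expected number of $i\in J$ with $e_i(p)>\gamma$ is at most $\gamma^2n$. Put $\gamma_2=4(\sqrt{8\gamma_1}+\gamma)$. Proposition 2(b) gives a $\gamma$-dense fibre with $|J|\ge\gamma n/2$ in which the expected number of bad indices is at most $\gamma_2|J|$.

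*Step 3: Removing bad indices.* With probability at least $\frac12$, a member of this fibre has at most $2\gamma_2|J|$ bad indices. So there is a set $T$ with $|T|\le2\gamma_2|J|$ such that the members with bad set $T$ have density at least

$$\tfrac12\exp\big(-(\gamma+\eta(2\gamma_2))|J|\big).$$

By averaging, we can fix $p_T$ and obtain a family on $J\setminus T$ with at least this density. It is $\gamma$-regular. Since $\gamma_2\to0$ as $\gamma\to0$, it is $\theta$-dense and $\theta$-regular when $\gamma$ is small and $n$ is large. □

## 3. Main Results

**THEOREM 5.** *There is an absolute constant $\beta_0<3$ such that, for all $N\ge1$, every quadratic function on $[-1,1]^N$ has at most $\beta_0^N$ strong local minimizers.*

*Proof.* Take $\theta=10^{-7}$, and let $\gamma$ be given by Proposition 4. Let $\varepsilon$ be given by Proposition 3, applied with $\gamma^2/4$ in place of $\gamma$.

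Suppose that there are at least $3^Ne^{-\varepsilon N}$ strong patterns. They form an $\varepsilon$-dense family with $\pi=\frac13$. For large $N$, Propositions 3 and 4 produce a $\theta$-dense and $\theta$-regular family, contrary to Proposition 1.

For each of the finitely many remaining $N$, there are at most $3^N-1$ strong patterns. Indeed, if the zero pattern is strong, then $h$ is strictly convex and no other pattern is strong. A suitable $\beta_0<3$ covers both cases. □

We now return to (1) and allow degeneracy.

**THEOREM 6.** *Problem (1) has at most $\beta_0^m$ strict local minimizers. More precisely, there is a set of at most $\beta_0^m$ feasible points that contains all strict local minimizers and, if $C\ne\emptyset$, a global minimizer.*

*Proof.* After scaling the rows, we have $C=\{x\mid Ax-b\in[-1,1]^m\}$ for some $b$. Put

$$x(y)=(A^TA)^{-1}A^T(y+b),\qquad r(y)=y+b-Ax(y).$$

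The map $y\mapsto x(y)$ is an affine bijection from $\{y\in[-1,1]^m\mid r(y)=0\}$ onto $C$. For $s,t>0$, consider on $[-1,1]^m$ the quadratic function

$$h_{s,t}(y)=\tfrac12\|r(y)\|^2+s\,h(x(y))+\sum_{i=1}^mt^iy_i.\tag{15}$$

For fixed $s$ and all but finitely many $t$, every local minimizer of (15) is strong. To see this, fix a pattern with free set $F$. If the Hessian on $F$ has a null vector $v\ne0$, stationarity on $F$ forces $\sum_{i\in F}v_it^i$ to equal a constant. This holds for only finitely many $t$. If the Hessian on $F$ is nonsingular, the gradient component at an active index $i$ is a polynomial in $t$ in which $t^i$ has coefficient 1. So it vanishes for only finitely many $t$.

Whether a pattern is strong for (15) depends on the signs of finitely many polynomials in $s,t$. Take $s$ sufficiently small, and then $t$ sufficiently small in terms of $s$. The sign of each nonzero polynomial is then that of its lowest term, ordered first by the degree in $t$ and then by the degree in $s$. Hence the strong patterns form a fixed set $\mathcal P^*$, and $|\mathcal P^*|\le\beta_0^m$ by Theorem 5.

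For $p\in\mathcal P^*$, the corresponding minimizer $y^p(s,t)$ is polynomial in $t$ and rational in $s$, and it lies in the cube. Therefore

$$y^p=\lim_{s\downarrow0}\,\lim_{t\downarrow0}\,y^p(s,t)$$

exists. We claim that the points $x(y^p)$ with $r(y^p)=0$ form the required set.

Choose $s_k\to0$, and choose $t_k$ so small that the statements above apply, $t_k/s_k\to0$, and $y^p(s_k,t_k)\to y^p$ for all $p\in\mathcal P^*$. Let $x(\bar y)$ be a strict local minimizer of (1), where $r(\bar y)=0$. Take a closed ball about $\bar y$ in which $\bar y$ uniquely minimizes $h(x(y))$ subject to $y\in[-1,1]^m$ and $r(y)=0$. Let $y_k$ minimize $h_{s_k,t_k}$ on the intersection of this ball with the cube.

The inequality $h_{s_k,t_k}(y_k)\le h_{s_k,t_k}(\bar y)$ gives $r(y_k)\to0$ and $\limsup h(x(y_k))\le h(x(\bar y))$. So $y_k\to\bar y$. For large $k$, the point $y_k$ is therefore a local minimizer on the cube, and hence equals some $y^p(s_k,t_k)$. One pattern $p$ occurs infinitely often, and then $\bar y=y^p$.

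Without the ball, the same argument shows that global minimizers of (15) accumulate at some $y^p$ for which $x(y^p)$ is a global minimizer of (1). □

To compute this set we must list the strong patterns without testing all patterns. We use the reduction of binary linear systems to vector domination due to Impagliazzo, Lovett, Paturi & Schneider [8]; see also Chan [3]. The next proposition is a reporting version of their divide and conquer method. We include a proof for completeness.

**PROPOSITION 7.** *Let $\kappa=10^{-10}$ and $\lambda=e^{\kappa/10}$. Given two lists of at most $R\ge2$ vectors of length $d\ge1$, all pairs $(u,v)$ from the first and second list with $u<v$ componentwise can be reported with $O(\lambda^dR^{2-\kappa}d\log R)$ operations, plus $O(1)$ per reported pair. The entries are used only in comparisons.*

*Proof.* Let the lists have lengths $k,l\ge1$. If no coordinates remain, report all pairs. Otherwise sort the vectors together by their last coordinate, putting the second list first in case of ties.

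Move a threshold through the sorted list, passing each vector gradually. At some vector $w$, the fraction of the first list above the threshold equals the fraction of the second list below it. Call this fraction $a$, and put $b=1-a$. Test the pairs containing $w$ directly and remove $w$.

Pairs with $u$ above and $v$ below the threshold fail. The other pairs form three subproblems, whose list lengths and dimensions are at most

$$(bk,\,bl,\,d-1),\qquad(bk,\,al,\,d),\qquad(ak,\,bl,\,d).$$

Put $\Phi=\lambda^d(k^{1-\kappa}l+kl^{1-\kappa})$. The sum of $\Phi$ over the three subproblems is at most $f\Phi$, where

$$f=b^{2-\kappa}/\lambda+ab^{1-\kappa}+a^{1-\kappa}b .$$

From $b^{1-\kappa}\le b+\kappa a$ and $a^{1-\kappa}\le a+2\kappa\sqrt a$ we get

$$f\le1-a^2-(1-\lambda^{-1})b^2+3\kappa\sqrt a\le1-\kappa/15 .$$

For the last inequality, use $(1-\lambda^{-1})b^2\ge\kappa/11$ when $\sqrt a\le1/200$, and $a^2>4\kappa$ otherwise.

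Apart from output and recursive calls, the work is $O((k+l)d\log R)$, and $k+l\le\Phi$. Summing a geometric series over the levels of the recursion proves the bound. □

**THEOREM 8.** *There are an absolute constant $\beta<3$ and a deterministic algorithm with the following property. Given rational data for (1) of bit length $L$, it computes the set in Theorem 6 in time $\beta^mL^{O(1)}$. In particular, it finds an exact global minimizer or shows that $C$ is empty.*

*Proof.* We list $\mathcal P^*$, treating $s,t$ in (15) symbolically and deciding signs by lowest terms. After clearing denominators, all quantities are polynomials in $s,t$ of degree $O(m)$ with coefficients of polynomial length. They can be computed in polynomial time by evaluating determinants and interpolating.

Let $M$ be a rational strict upper bound for the moduli of the gradient components of (15) on the cube, valid for $0<s,t\le1$. For each $F\subseteq\{1,\dots,m\}$, test whether the Hessian on $F$ is positive definite. If it is, let $B$ be the complement of $F$. The point $y$ and gradient $g$ belonging to a pattern with free set $F$ are affine functions of the sign vector $p_B$. Conditions (2) are equivalent to

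$$-1<y_i<1\quad(i\in F),\qquad-\tfrac M2(1+p_i)<g_i<\tfrac M2(1-p_i)\quad(i\in B).$$

These are $2m$ strict affine inequalities in $p_B$. Splitting $p_B$ into halves $p',p''$ puts them in the form $u(p')<v(p'')$. Proposition 7 applies with $d=2m$ and lists of length $O(2^{|B|/2})$.

Up to a polynomial factor, the total work is

$$|\mathcal P^*|+\lambda^{2m}\sum_B2^{|B|(1-\kappa/2)}\le\beta_0^m+\big(\lambda^2(1+2^{1-\kappa/2})\big)^m .$$

The second base is less than 3, since $\frac13\log2>\frac15$ and $\kappa$ is small. Finally, we compute the rational limits $y^p$, discard those with $r(y^p)\ne0$, and compare objective values. □

**EXAMPLE.** For $m=2k+1$, minimize

$$h(x)=\Big(\sum_ix_i\Big)^2-\tfrac12\|x\|^2\quad\text{on }[-1,1]^m .$$

Let $x$ have one entry $0$, $k$ entries $1$ and $k$ entries $-1$. Its gradient is $-x$ and its reduced Hessian is the number 1. So $x$ is a strong local minimizer, with value $-k$.

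These points are also global minimizers. A local minimizer has at most one free coordinate, because the Hessian on any two coordinates is indefinite. Vertices have value at least $\frac12-k$. With one free coordinate, stationarity makes that coordinate equal to $-2$ times the sum of the others, so both are zero.

There are $m\binom{2k}k$ such points, one on each cube edge cut by O'Neil's extremal hyperplane [10]. For $m=7$ this gives $140>2^7$, and for $m=17$ it gives $218790>2.06^{17}$. Taking direct sums, we obtain more than $2.06^m$ strict global minimizers for all large $m$. A concave function has at most $2^m$ strict local minimizers on the cube.

**REMARKS.** 1. Theorem 8 also lists all strong local minimizers of (1), since these can be recognized in polynomial time [9]. In degenerate problems the computed set may contain points that are not local minimizers. Deciding local optimality in that situation is NP-hard [11].

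2. The constants are effective. The factor $4^K$ in Proposition 3 makes the resulting value of $3-\beta$ far too small to matter in computation.

## 4. Discussion

The criterion of [9] is a cheap test that may be inconclusive. Theorem 8 gives a test that is always conclusive and is exponentially faster than inspecting all active sets. Theorem 6 limits the number of strict local minimizers that any search can encounter, whatever the scaling of the data.

Two questions remain open. The first is the true exponential growth rate of the largest number of strict local minimizers of (1). We have shown that it lies strictly between 2.06 and 3.

The second concerns $m$ one-sided constraints, where enumeration takes $2^m$ steps and our theorems give no improvement. The proof uses two-sidedness in an essential way: exchanging a lower bound for an upper bound preserves the free set, and this makes the changes in (11) additive. A different argument would be needed to lower the base 2, and with it the upper bound for the counting problem of [2].
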